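# Adaptivity to Locally Relevant Variables in Regression at Typical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a regression procedure that adapts, at most query points $x$, to the variables relevant at $x$ and to the local smoothness and dimension in those variables. Outputs are bounded, and inputs have $D$ coordinates, each in a doubling metric space. Suppose the design has a bounded density relative to a product measure or a well-conditioned Gaussian copula. Then, for every regression function, the ratio of the squared error at $x$ to the best bias–variance tradeoff at $x$ has bounded mean, once the variance of a window on $s$ variables is inflated by a factor $(\log n)^{O(s+1)}\log(2D)$. A similar bound holds for every design if each value of the regression function is determined by boundedly many coordinates. No such guarantee can hold at every $x$. Without either hypothesis, the inflation must be of order at least $D^s$, for fixed $s$ and large $n$.

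## 1 Introduction

A local regression method predicts at $x$ from the observations that resemble $x$. Its user has to decide how close these observations must be, and in which variables closeness is measured. When there are many variables the second decision matters most, and the right answer need not be the same everywhere. A few measurements may settle the outcome for one patient, and a different few for the next.

Kpotufe and Garg [1] automated the first decision. Building on [2, 3], they select a bandwidth at each $x$ and obtain the rate $\tilde O(n^{-2\alpha/(2\alpha+d)})$, where the Hölder exponent $\alpha$ and the dimension $d$ may vary freely with $x$. The metric is given in advance, so $d$ counts every direction in which the data vary, including those that the regression function $f$ ignores near $x$.

Here the metric becomes a third local unknown. We compete with an oracle that knows the distribution and chooses, separately for each $x$, a set $S$ of variables, a bandwidth for each of them, and a polynomial degree. Its choices at different points need not be related. We match its error on average over $x$, at a price logarithmic in the number $D$ of variables and exponential in $|S|$. This holds under either of two conditions:

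- The design has a bounded density relative to a weakly dependent distribution. Then $f$ is arbitrary.
- Each value $f(z)$ is determined by a few coordinates of $z$. Then the design is arbitrary.

For bounded $|S|$ and degree, the resulting rate at most points is $\tilde O(n^{-2\alpha/(2\alpha+d)})$, with $\alpha$ and $d$ now measured in the variables relevant at $x$.

Earlier guarantees ask for structure shared among points. The Rodeo [4] and the results of [5, 6] use relevant variables that do not change with the query. Results for trees [7, 8] allow the structure to differ among the pieces of a rectangular partition, and bound the global risk in terms of those pieces. The locally adaptive online methods of [9] compete with prunings of a hierarchy, and [10] learns local directions under a noisy-manifold model. The pointwise selection rules of [11, 12] handle windows of different shapes in fixed dimension. Their bias terms involve pairs of windows, so it is not enough for $f$ to be flat on one window around $x$. We know of no earlier result that competes with an unrestricted pointwise choice of variables at a price logarithmic in $D$.

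The difficulty is that windows on different variables cross instead of nesting. If two of them give different estimates at $x$, the sample may not show which is right. We prove that this defeats every estimator at some points. The main work is to show that such points are rare, although about $D^s$ windows on $s$ variables pass through each of them.

We do this with a covering lemma whose constants do not involve $D$. Its use of a random restriction comes from the decision list compression theorem of Lovett, Wu and Zhang [13], which concerns uniform bits and relies on hypercontractivity. We use Shearer's entropy inequality [14] instead, which accommodates continuous and dependent coordinates and densities bounded only from above. For arbitrary designs we combine Helly's theorem with a branching argument in the style of Erdős and Lovász [15]. The procedure draws on three ideas from online learning: modification rules [16], defensive forecasting [17], and the multiplicative update of [18].

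Section 2 fixes the setting and Section 3 describes the procedure. The results are stated in Section 4 and proved in Section 5.

## 2 Setup and Notation

### 2.1 Distribution and sample

The input space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_D$. Each $(\mathcal X_j,\rho_j)$ is a compact metric space of diameter at most 1, in which every closed ball is covered by $2^{d_0}$ balls of half the radius. The integer $d_0\ge1$ is known. A coordinate may be a number, a bit, or a whole view of the data. We call it *numerical* if $\mathcal X_j=[0,1]$.

We observe $n\ge2$ i.i.d. pairs $(X_t,Y_t)$ with $X_t\sim\mu$ and $Y_t\in[0,1]$. Let $f:\mathcal X\to[0,1]$ be any Borel version of $\mathbb E[Y\mid X=x]$. We need only one of the two assumptions below, and the procedure is told neither which one holds nor its parameters.

**Notion of dependence**

For $T\subset[D]$, let $\nu_T$ be the marginal of a measure $\nu$ on the coordinates in $T$. Write $T\sim p$ if $T$ contains each coordinate independently with probability $p$.

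**Definition 1.** *Let $\kappa\ge1$. A distribution $\pi$ on $\mathcal X$ is **$\kappa$-Shearer** if, for all $p\in(0,1]$ and all distributions $\nu$,*
$$\mathbb E_{T\sim p}\,\mathrm{KL}(\nu_T\|\pi_T)\le\kappa p\,\mathrm{KL}(\nu\|\pi).$$

Product measures have $\kappa=1$. A Gaussian copula has $\kappa$ at most the condition number of its covariance. Every distribution has $\kappa\le D$. These facts are proved in Lemma 2.

**Assumption 1.** *There are $b\ge0$ and a $\kappa$-Shearer distribution $\pi$ with $\mu\le e^b\pi$.*

For example, any density on $[0,1]^D$ bounded by $e^b$ qualifies with $\kappa=1$. It need not be smooth or bounded below.

**Regression function**

Assumption 1 places no condition on $f$. The alternative places none on $\mu$.

**Assumption 2.** *There is $s_0\ge1$ such that each $z\in\mathcal X$ has a set $S(z)$ of at most $s_0$ coordinates with $f(x)=f(z)$ whenever $x\in\mathcal X$ agrees with $z$ on $S(z)$.*

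No smoothness is involved, and every coordinate may be relevant somewhere.

### 2.2 Windows

For $S\subset[D]$ and $h=(h_j)_{j\in S}$, the *window* at $x$ is
$$B_S(x,h)=\{x'\in\mathcal X:\rho_j(x_j,x'_j)\le h_j\text{ for all }j\in S\}.$$
Its *width* is $s=|S|$. A scalar $h$ stands for equal bandwidths, in which case the window is a ball for $\rho_S=\max_{j\in S}\rho_j$.

Let $\mathcal P_{S,m}$ be the polynomials of degree at most $m$ in the numerical coordinates of $S$. Its dimension is at most $q=\binom{s+m}{m}$. When $S=\emptyset$ we always take $m=0$. For a set $B$ specified by constraints on the coordinates in $S$, define the bias
$$\omega_m(B)=\min_{g\in\mathcal P_{S,m}}\ \sup_B|f-g|.$$
Finally, put
$$\Lambda=8^{d_0}(1+\lfloor\log_2n\rfloor),\qquad K(s,m)=s\ln D+4(d_0s+q)\ln(2n),\qquad K_\delta=K+\ln(1/\delta).$$

## 3 Procedure for Prediction at $x$

**Boxes.** Let $\mathcal E=\{2^{-\ell}:0\le\ell\le\lfloor\log_2n\rfloor\}$. For each coordinate $j$ and each $r\in\mathcal E$, fix a maximal subset of $\mathcal X_j$ with pairwise distances greater than $r$. The closed balls of radius $2r$ around its points are the *cells* of scale $r$.

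By doubling, each coordinate has at most $(4n)^{d_0}$ cells. Also, at most $8^{d_0}$ centers of scale $r$ lie within $4r$ of any one of them, itself included. Greedy coloring therefore divides the cells of each coordinate into $\Lambda$ *layers*, some possibly empty, each consisting of disjoint cells.

A *box* is specified by a set $S$ and a cell $c_j$ for each $j\in S$. It has width $|S|$, and as a set it equals $\{x:x_j\in c_j\text{ for all }j\in S\}$.

**Rules.** For each box $B$ and degree $m<n$, fix a $1/n$-net of $\{g\in\mathcal P_{S,m}:\sup_B|g|\le2\}$ in the supremum norm on $B$. By the usual volume bound, $(5n)^q$ elements suffice.

A *rule* is a tuple $\phi=(B,m,\epsilon,g)$ with $\epsilon\in\mathcal E$ and $g$ in this net. It proposes an interval $I_\phi(x)$ for $f(x)$. For $x\in B$, this is $[g(x)-2\epsilon,\,g(x)+2\epsilon]$ with both endpoints clipped to $[0,1]$. For $x\notin B$, it is $[0,1]$. The correction that $\phi$ suggests to a prediction $u\in[0,1]$ is
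$$\Delta_\phi(x,u)=(\text{the point of }I_\phi(x)\text{ nearest to }u)-u.$$

**Procedure.** Start with weights $w_{\phi,1}=e^{-K(s,m)}$. For $t=1,\dots,n$:

1. Let $f_t(x)$ be the smallest $u\in[0,1]$ with $\sum_\phi w_{\phi,t}\,\Delta_\phi(x,u)=0$.
2. With $u_t=f_t(X_t)$, set $w_{\phi,t+1}=w_{\phi,t}\left(1+\tfrac14\Delta_\phi(X_t,u_t)(Y_t-u_t)\right)$.

Return $\hat f=\frac1n\sum_{t=1}^nf_t$.

The sum in step 1 is continuous and nonincreasing in $u$, nonnegative at 0 and nonpositive at 1. Hence $f_t$ is well defined and measurable.

## 4 Discussion of Results

**Theorem 1.** *Suppose Assumption 1 or Assumption 2 holds, and set accordingly*
$$P(s,m)=\big(8\kappa\Lambda(b+3\ln n)\big)^s\qquad\text{or}\qquad P(s,m)=\Lambda q^2\,(8s_0\Lambda q)^s.$$
*For $0<\delta<1$, define*
$$R(x)^2=\inf_{S,h,m}\left\{\omega_m\big(B_S(x,6h)\big)^2+\frac{P(|S|,m)\,K_\delta(|S|,m)}{n\,\mu(B_S(x,h))}\right\},$$
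*where the infimum is over all $S\subset[D]$, $h\in[1/n,1]^S$ and $m\ge0$. With probability at least $1-\delta$,*
$$\int\frac{|\hat f(x)-f(x)|^2}{R(x)^2}\,d\mu(x)\le400.$$

The proof bounds the integrand by a Borel function, so measurability of $R$ plays no role.

The ratio is taken before integrating, so each point is held to its own benchmark. The dimension $D$ appears only through the term $s\ln D$ in $K$. Under Assumption 1, the benchmark at $x$ can be small even if $f$ is irregular in all $D$ variables outside a single window around $x$.

For fixed $D$, every distribution satisfies Assumption 1 with $\kappa=D$ and $b=0$. The theorem then needs no hypothesis on $\mu$ or $f$.

In the language of [1], the result reads as follows.

**Corollary 1.** *On the event of Theorem 1, for each $0<\eta<1$, the following holds at all $x$ outside a set of mass at most $\eta$. It holds simultaneously for all nonempty $S$, $m\ge0$, $\lambda,\alpha>0$, $d\ge1$ and $c,r\in(0,1]$.*

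*Suppose some $g\in\mathcal P_{S,m}$ satisfies $|f(x')-g(x')|\le\lambda\rho_S(x,x')^\alpha$ for all $x'\in B_S(x,r)$. Suppose also that $\mu(B_S(x,h))\ge ch^d$ for all $h\le r$. Then, with $V=P(|S|,m)K_\delta(|S|,m)/(cn)$,*
$$|\hat f(x)-f(x)|^2\le\frac{800}{\eta}\max\left\{(6^\alpha\lambda)^{\frac{2d}{2\alpha+d}}\,V^{\frac{2\alpha}{2\alpha+d}},\ (6/r)^d\,V\right\}.$$

The exponent $2\alpha/(2\alpha+d)$ is the classical optimal one for a known set of $d$ numerical variables [19].

The guarantee in [1], for one given metric, is stated for all $x$. Ours allows exceptional points, and its price grows with the width. The next theorem shows that both features are necessary. Define the benchmark without any price,
$$R_s^*(x)^2=\inf_{|S|=s,\ h\in[1/n,1]^S}\left\{\omega_0\big(B_S(x,6h)\big)^2+\frac1{n\,\mu(B_S(x,h))}\right\}.$$
For an estimator $\tilde f$, let $L_s(\tilde f)=\mathbb E\int|\tilde f-f|^2/(R_s^*)^2\,d\mu$. Since $R^2\ge1/n$, Theorem 1 with $\delta=1/n$ gives
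$$L_s(\hat f)\le401\,P(s,0)\,K_{1/n}(s,0).$$

**Theorem 2.** *Let $n\ge576$. In each case below, for every estimator $\tilde f$, even one that knows $\mu$, some $f$ and some outputs in $\{0,1\}$ with regression function $f$ satisfy the stated bound.*

*(a) For $\mu$ uniform on $[0,1]^2$ and $x_0=(\frac12,\frac12)$,*
$$\mathbb E\,|\tilde f(x_0)-f(x_0)|^2\ge\frac{\sqrt n}{64}\,R_1^*(x_0)^2.$$

*(b) For $\mu$ uniform on $\{0,1\}^{2s}$, with $s\ge1$ and $4^s\le n$, we have $L_s(\tilde f)\ge2^s/(192\sqrt s)$.*

*(c) For even $D$ and $1\le s\le D/2$ with $\binom{D/2}{s}\le n$, a suitable $\mu$ on $\{0,1\}^D$ gives $L_s(\tilde f)\ge\binom{D/2}{s}/576$.*

The example in (c) satisfies Assumption 1 with $(\kappa,b)=(D,0)$ and with $(\kappa,b)=(1,D\ln2)$. It satisfies Assumption 2 with $s_0=D$. So for fixed $s$, none of the powers $\kappa^s$, $b^s$, $s_0^s$ in Theorem 1 can be lowered. We do not claim that the power of $\log n$ is optimal.

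Trees also use different variables in different regions, but they cannot achieve the bound of Theorem 1. Call a function an *$n$-histogram* if it is constant on each part of a partition of the cube into at most $n$ axis-parallel rectangles.

**Proposition 1.** *Fix $k\ge3$ and let $\mu$ be uniform on $[0,1]^{k^2}$. There is $c_k>0$ such that, for every $n$, some $f$ has both of the following properties.*

*(i) With probability at least $1-1/n$, $\|\hat f-f\|_{L^2(\mu)}^2=\tilde O(n^{-2/(2k+1)})$.*

*(ii) Every $n$-histogram $g$ has $\|g-f\|_{L^2(\mu)}^2\ge c_kn^{-2/k^2}$. So does every average of $n$-histograms with values in the range of $f$.*

Part (ii) covers every forest whose axis-parallel trees average noiseless labels over nonempty leaves, however the splits are chosen.

These results are statistical. The procedure enumerates all rules, and it does not identify the relevant variables. If widths and degrees are capped by constants, the number of rules is polynomial in $n$ and $D$ for fixed $d_0$. The proof of Theorem 1 then applies with the same caps in the infimum.

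The proof has two parts. First, on any box $B$ where $f$ is nearly polynomial, the squared error in excess of the bias integrates to $O(K_\delta/n)$. This alone is not enough, because the error might sit on exactly those points for which $B$ is the best box. Second, we show that almost all points can be served by a family of boxes with $\sum\mu(B)/P\le2$. Summing the first bound over this family gives the theorem.

## 5 Analysis

Let $B$ be a box of width $s$, let $m<n$ and let $\epsilon\in\mathcal E$. Call the triple $(B,m,\epsilon)$ *flat* if $\omega_m(B)\le\epsilon$. Its *variance* is
$$v=\frac{P(s,m)\,K_\delta(s,m)}{n\,\mu(B)},$$
and its *cost* is $\epsilon^2+v$. There are finitely many triples.

**Lemma 1 (Bias).** *If $R(x)<1$, there is a flat triple with $x\in B$, $\mu(B)\ge P(s,m)/n$, and cost at most $4R(x)^2$.*

*Proof.* Take any $(S,h,m)$ whose value $\omega^2+v_0$ in the definition of $R(x)^2$ is below 1. Since $v_0<1$, we have $\mu(B_S(x,h))\ge P/n$. We also have $q<n$, and hence $m<n$.

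For each $j\in S$, choose $r_j\in\mathcal E$ with $h_j\le r_j<2h_j$, and a cell of scale $r_j$ centered within $r_j$ of $x_j$. The resulting box satisfies
$$B_S(x,h)\subset B\subset B_S(x,6h).$$

Let $\epsilon$ be the least element of $\mathcal E$ with $\epsilon\ge\omega$. Then $(B,m,\epsilon)$ is flat and $\epsilon\le\max(2\omega,2/n)$. As $v_0\ge4/n$, the cost is at most $4\omega^2+4/n^2+v_0\le4(\omega^2+v_0)$. There are finitely many triples, so we may pass to the infimum. $\square$

### 5.1 Supporting Lemmas

We first verify the examples given after Definition 1. Part (a) is the form of Shearer's inequality used for read-$\kappa$ families [20]. It includes product measures, with $\kappa=1$, and arbitrary measures, with a single $\xi$ and $\kappa=D$.

**Lemma 2.** *The law $\pi$ of a random element $(Z_1,\dots,Z_D)$ of $\mathcal X$ is $\kappa$-Shearer in each of these cases.*

*(a) Each $Z_j$ is a measurable function of some of finitely many independent variables $\xi_a$, and each $\xi_a$ is used by at most $\kappa$ coordinates.*

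*(b) Each $Z_j$ is a measurable function of $G_j$, where $G\sim N(0,\Sigma)$ and $\Sigma$ has condition number at most $\kappa$.*

*Proof.* We may assume $\mathrm{KL}(\nu\|\pi)<\infty$. Let $\tilde\pi$ be the law of the underlying variables, and let $\tilde\nu$ have density $(d\nu/d\pi)(Z)$ relative to $\tilde\pi$. Then $Z$ has law $\nu$ under $\tilde\nu$, and $\mathrm{KL}(\tilde\nu\|\tilde\pi)=\mathrm{KL}(\nu\|\pi)$.

(a) By the chain rule, $\mathrm{KL}(\tilde\nu\|\tilde\pi)=\sum_ak_a$. Here $k_a$ is the expected divergence from $\tilde\pi_a$ of the conditional law of $\xi_a$, under $\tilde\nu$, given its predecessors. By convexity, conditioning on fewer predecessors cannot increase this quantity. Data processing therefore bounds $\mathrm{KL}(\nu_T\|\pi_T)$ by the sum of $k_a$ over the variables used by $T$. Each variable is used with probability at most $\kappa p$.

(b) We use the entropy form of the geometric Brascamp–Lieb inequality [21, 22]. If $\gamma$ is standard Gaussian, and orthogonal projections $\Pi_i$ and weights $c_i\ge0$ satisfy $\sum_ic_i\Pi_i=I$, then every distribution $\tilde\nu$ satisfies
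$$\sum_ic_i\,\mathrm{KL}(\Pi_i\tilde\nu\,\|\,\Pi_i\gamma)\le\mathrm{KL}(\tilde\nu\|\gamma).$$
The same holds if $\sum_ic_i\Pi_i\preceq I$, since the sum can be completed by rank-one terms.

Write $G=\Sigma^{1/2}\xi$ with $\xi\sim\gamma$, and let $E_T$ be the matrix selecting the coordinates in $T$. Then $G_T$ is a function of $\Pi_T\xi$, where
$$\Pi_T=\Sigma^{1/2}E_T^\top(E_T\Sigma E_T^\top)^{-1}E_T\Sigma^{1/2}\preceq\lambda_{\min}(\Sigma)^{-1}\,\Sigma^{1/2}E_T^\top E_T\Sigma^{1/2}.$$
Thus $\mathbb E\,\Pi_T\preceq\kappa pI$. Apply the inequality with $c_T=\mathbb P(T)/(\kappa p)$, followed by data processing. $\square$

The next lemma is the main step. It concerns an arbitrary list of boxes, and bounds the total mass of those that add even a very small amount to the union of their predecessors.

**Lemma 3 (Covering).** *Suppose Assumption 1 holds. Let $B_1,\dots,B_N$ be boxes of widths $s_1,\dots,s_N$, and let $U_i=B_i\setminus\bigcup_{k<i}B_k$. For every $u\ge1$,*
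$$\sum_{i:\ \mu(U_i)\ge e^{-u}}\frac{\mu(B_i)}{\big(8\kappa\Lambda(b+u)\big)^{s_i}}\le2.$$

*Proof.* Let $p=1/(8\kappa(b+u))$ and $T\sim p$. Write $\mu^E=\mu(\cdot\mid E)$, and let $S_i$ be the set of coordinates of $B_i$.

*Conditioning is hard to detect on $T$.* If $\mu(E)\ge e^{-u}$, then $\mu^E\le e^{b+u}\pi$, so $\mathrm{KL}(\mu^E\|\pi)\le b+u$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\mathrm{TV}(\mu^E_T,\pi_T)\le\sqrt{\kappa p(b+u)/2}=\tfrac14.$$
When $\mu(U_i)\ge e^{-u}$, this applies to both $U_i$ and $B_i$. Dropping coordinates cannot increase total variation, so
$$\mathbb E\,\mathrm{TV}\big(\mu^{B_i}_{T\setminus S_i},\ \mu^{U_i}_{T\setminus S_i}\big)\le\tfrac12.\tag{1}$$

*Disjoint enlargements of the $U_i$.* For each $j\in T$, pick one of the $\Lambda$ layers uniformly and independently. Its cells, together with the complement of their union, partition $\mathcal X_j$. Let $\mathcal Q$ be the product of these partitions, with the coordinates outside $T$ left undivided.

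Let $M_i$ be the event that $S_i\subset T$ and that, for each $j\in S_i$, the chosen layer is that of the $j$th cell of $B_i$. It has probability $(p/\Lambda)^{s_i}$ and is independent of $T\setminus S_i$. On $M_i$, the box $B_i$ is a union of atoms of $\mathcal Q$.

On $M_i$, let $V_i$ be the union of the atoms that meet $U_i$. Otherwise let $V_i=\emptyset$. In both cases $V_i\subset B_i$. If $k<i$, an atom in $V_k$ lies in $B_k$ and therefore misses $U_i$. Hence the $V_i$ are disjoint, and
$$\sum_i\mu(V_i)\le1.\tag{2}$$

*The enlargements are large.* Fix $i$ with $\mu(U_i)\ge e^{-u}$. Let $H$ be the set of $x$ for which some $z\in U_i$ lies in the same part as $x$ in every coordinate of $T\setminus S_i$. On $M_i$ we have $V_i=B_i\cap H$. The set $H$ depends only on the coordinates in $T\setminus S_i$, and $\mu^{U_i}(H)=1$. Thus, on $M_i$,
$$\mu(V_i)=\mu(B_i)\,\mu^{B_i}(H)\ge\mu(B_i)\Big(1-\mathrm{TV}\big(\mu^{B_i}_{T\setminus S_i},\ \mu^{U_i}_{T\setminus S_i}\big)\Big).$$
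By independence and (1), $\mathbb E\,\mu(V_i)\ge\frac12(p/\Lambda)^{s_i}\mu(B_i)$. Taking expectations in (2) completes the proof. $\square$

For arbitrary designs we bound the overlap directly. Call a flat triple $(B,m,\epsilon)$ *minimal* if removing any nonempty set of constraints from $B$ destroys flatness.

**Lemma 4 (Overlap).** *Suppose Assumption 2 holds, and fix $s,m,\epsilon$. Among the boxes $B$ of width $s$ for which $(B,m,\epsilon)$ is minimal, at most $(2s_0\Lambda q)^s$ contain any given point. In particular, their masses sum to at most $(2s_0\Lambda q)^s$.*

*Proof.* Let $B'$ be a box on coordinates $S'$, with $|S'|\le s$ and $\omega_m(B')>\epsilon$. Work in the space of restrictions of $\mathcal P_{S',m}$ to $B'$, which has dimension at most $q$. The closed convex sets
$$\{g:|g(z)-f(z)|\le\epsilon\},\qquad z\in B',$$
have empty intersection. Some finite intersection of them is bounded, because finitely many evaluations span the dual space. By compactness and Helly's theorem, there are at most $q+1$ points $z^k\in B'$ at which no single $g\in\mathcal P_{S',m}$ is within $\epsilon$ of $f$. Fix such points and set $W(B')=\bigcup_kS(z^k)$. This set has at most $2s_0q$ elements.

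Suppose a flat triple $(B,m,\epsilon)$ on coordinates $S$ is obtained by adding constraints to $B'$. We claim that $S\setminus S'$ meets $W(B')$. If not, pick $y\in B$ and replace the coordinates of each $z^k$ in $S\setminus S'$ by those of $y$. The new points lie in $B$, and by Assumption 2 their $f$-values are unchanged. Take $g\in\mathcal P_{S,m}$ within $\epsilon$ of $f$ on $B$, and freeze its arguments in $S\setminus S'$ at $y$. The result belongs to $\mathcal P_{S',m}$ and is within $\epsilon$ of $f$ at every $z^k$, a contradiction.

Now let $(B,m,\epsilon)$ be minimal, with $B$ of width $s$ and $x\in B$. Rebuild $B$ from the unconstrained box, one constraint at a time. Until $B$ is reached, the current box $B'$ has $\omega_m(B')>\epsilon$, so the next coordinate can be chosen in $W(B')$. Its cell contains the corresponding coordinate of $x$, which leaves at most one choice per layer. Each of the $s$ steps thus has at most $2s_0q\Lambda$ outcomes. This proves the first assertion, and integrating over $x$ gives the second. $\square$

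### 5.2 Bound on the variance

The following lemma uses neither assumption.

**Lemma 5 (Variance).** *With probability at least $1-\delta$, every flat triple satisfies*
$$\int_B\big(|\hat f-f|-4\epsilon\big)_+^2\,d\mu\le\frac{16\,K_\delta(s,m)}{n}.$$

*Proof.* The rules of width $s$ and degree $m$ have total initial weight at most
$$\big(D(4n)^{d_0}\big)^s\cdot n\,(5n)^q\cdot e^{-K(s,m)}\le4^{-s}\,\frac5{16n^2}.$$
Summing over $s\ge0$ and $m<n$ gives $\sum_\phi w_{\phi,1}\le1$. The updates keep weights positive, and by the equation defining $f_t(X_t)$ they preserve the total. Hence $w_{\phi,n+1}\le1$ for every $\phi$.

Call $\phi$ *valid* if $f(x)\in I_\phi(x)$ for all $x$. The correction of a valid rule moves toward $f(x)$ without passing it, so
$$\Delta_\phi(x,u)\,(f(x)-u)\ge\Delta_\phi(x,u)^2.\tag{3}$$

Fix a valid $\phi$, and put
$$a_t=\int\Delta_\phi(x,f_t(x))^2\,d\mu(x),\qquad\zeta_t=\tfrac14\Delta_\phi(X_t,u_t)(Y_t-u_t).$$
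Condition on the first $t-1$ observations, which determine $a_t$. By (3), the conditional mean of $\zeta_t$ is at least $a_t/4$. The conditional mean of $\zeta_t^2$ is at most $a_t/16$. Since $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ for $|\zeta|\le1/4$, the conditional mean of $(1+\zeta_t)^{-1}$ is at most $1-a_t/8\le e^{-a_t/8}$. Therefore
$$F_\phi=\exp\Big(\frac18\sum_{t=1}^na_t\Big)\frac{w_{\phi,1}}{w_{\phi,n+1}}$$
has expectation at most 1.

By Markov's inequality, $\sum_{\phi\text{ valid}}w_{\phi,1}F_\phi\le1/\delta$ with probability at least $1-\delta$. On this event, every valid rule has $\frac18\sum_ta_t\le2K+\ln(1/\delta)$. Squared distance to an interval is convex, so
$$\int\mathrm{dist}\big(\hat f(x),I_\phi(x)\big)^2\,d\mu(x)\le\frac1n\sum_ta_t\le\frac{16K_\delta}{n}.$$

Finally, let $(B,m,\epsilon)$ be flat. A best approximation to $f$ on $B$ is bounded there by 2, so it is within $1/n\le\epsilon$ of a net element $g$. The rule $\phi=(B,m,\epsilon,g)$ is then valid. On $B$ its interval has length at most $4\epsilon$, so $(|\hat f-f|-4\epsilon)_+\le\mathrm{dist}(\hat f,I_\phi)$ there. $\square$

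### 5.3 Adaptivity

**Lemma 6.** *Under either assumption, with the corresponding $P$, there are a family $\mathcal C$ of flat triples and a Borel set $E$ with $\mu(E)\le4/n$ such that:*

*(i) $\sum_{\mathcal C}\mu(B)/P(s,m)\le2$;*

*(ii) every $x\notin E$ with $R(x)<1$ lies in the box of a triple in $\mathcal C$ of cost at most $4R(x)^2$.*

*Proof under Assumption 1.* Write $P=A^s$ with $A=8\kappa\Lambda(b+3\ln n)$. List the flat triples with $\mu(B)\ge A^s/n$ in order of increasing cost, and define $U_i$ as in Lemma 3. Let $\mathcal C$ consist of those with $\mu(U_i)\ge n^{-3}$. Let $E$ be the union of the remaining $U_i$.

Lemma 3 with $u=3\ln n$ gives (i). If $R(x)<1$, then by Lemma 1 the first listed triple whose box contains $x$ has cost at most $4R(x)^2$. It belongs to $\mathcal C$ unless $x\in E$, which gives (ii).

It remains to bound $\mu(E)$. Every listed box has $A^{s_i}\le n$, so $s_i\le\ln n$. For an integer $k\ge1$, apply Lemma 3 with $u=3(k+1)\ln n$. Each term of its sum is at least
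$$\frac{\mu(B_i)}{((k+1)A)^{s_i}}\ge\frac1n(k+1)^{-\ln n}\ge n^{-k-1}.$$
So at most $2n^{k+1}$ indices have $\mu(U_i)\ge n^{-3(k+1)}$. Grouping the indices according to $n^{-3(k+1)}\le\mu(U_i)<n^{-3k}$, we obtain
$$\mu(E)\le\sum_{k\ge1}2n^{k+1}n^{-3k}\le4/n.$$

*Proof under Assumption 2.* Let $\mathcal C$ be the set of all minimal triples, and let $E=\emptyset$. Any flat triple can be made minimal by removing constraints. This enlarges its box and does not increase $P$ or $K_\delta$, so Lemma 1 gives (ii).

For (i), note that $|\mathcal E|\le\Lambda$. Triples of width zero therefore contribute at most 1. For $s\ge1$ we have $q\ge m+1$, so by Lemma 4 the other triples contribute at most
$$\sum_{s\ge1}4^{-s}\sum_{m\ge0}(m+1)^{-2}<1.\qquad\square$$

**Proof of Theorem 1.** Work on the event of Lemma 5. Index the triples of $\mathcal C$ by $i$, with variances $v_i$, and let
$$e_i=\mathbf 1_{B_i}\big(|\hat f-f|-4\epsilon_i\big)_+.$$

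If $R(x)\ge1$, the integrand in the theorem is at most 1. If $x\in E$, it is at most $n$, because $R^2\ge1/n$. At any other $x$, Lemma 6(ii) provides a triple $i$ with
$$\frac{|\hat f(x)-f(x)|^2}{R(x)^2}\le4\,\frac{32\epsilon_i^2+2e_i(x)^2}{\epsilon_i^2+v_i}\le128+\frac{8\,e_i(x)^2}{v_i}.$$

The integrand is thus at most $128+n\mathbf 1_E+8\sum_ie_i^2/v_i$ everywhere. By Lemma 5,
$$\int\frac{e_i^2}{v_i}\,d\mu\le\frac{16\,\mu(B_i)}{P(s_i,m_i)}.$$
By Lemma 6(i), the integral is at most $128+4+256\le400$. $\square$

**Proof of Corollary 1.** By Markov's inequality, $|\hat f-f|^2\le400R^2/\eta$ outside a set of mass at most $\eta$. Let $h_*$ solve $\lambda^2(6h_*)^{2\alpha}=Vh_*^{-d}$, and put $h=\min(h_*,r/6)$. The maximum in the corollary equals $Vh^{-d}$.

If $h\ge1/n$, the window $B_S(x,h)$ gives $R(x)^2\le2Vh^{-d}$. If $h<1/n$, then $Vh^{-d}\ge nV\ge1$, and the bound is trivial. $\square$

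### 5.4 Lower bounds

**Proof of Theorem 2(a).** Let $a=1/(4\sqrt n)$, and consider the strips $H_j=\{x:|x_j-\frac12|\le a\}$ for $j=1,2$. Put $f_1=\mathbf 1_{H_2}$ and $f_0=\mathbf 1_{H_2\setminus H_1}$, with noiseless outputs. The function $f_1$ is constant on $H_2$, and $f_0$ is constant on $H_1$. The bandwidth $h=a/6\ge1/n$ therefore gives $R_1^*(x_0)^2\le12/\sqrt n$ for both.

The two functions differ only on $H_1\cap H_2$, which has mass $1/(4n)$. With probability at least $3/4$ it contains no observation, and then the two samples coincide. Since $u^2+(1-u)^2\ge1/2$, one of the two risks at $x_0$ is at least $3/16$. $\square$

**Proof of Theorem 2(b) and (c).** Both parts use the following instance of Assouad's argument. Suppose there are $M$ *test points*, each of mass $\theta$, with $n\theta\ge1/3$. Outputs are Bernoulli. At each test point $f=\frac12\pm\beta$, with independent uniform signs and $\beta^2=1/(48n\theta)\le1/16$. Elsewhere $f$ does not depend on the signs.

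The divergence between two sample laws that differ in one sign is at most
$$n\theta\,\frac{4\beta^2}{1/4-\beta^2}\le\frac49,$$
so their total variation distance is below $1/2$. The mean squared error at each test point, averaged over signs, is then at least $\beta^2/2$. Averaged over signs, this gives
$$\mathbb E\int_{\text{test points}}|\tilde f-f|^2\,d\mu\ge\frac{M}{96n}.\tag{4}$$
On a cube of bits we take $h=1/12$. Then $B_S(x,h)$ and $B_S(x,6h)$ both consist of the points that agree with $x$ on $S$.

(b) The test points are those with exactly $s$ ones, so $\theta=4^{-s}$ and $M=\binom{2s}{s}\ge4^s/(2\sqrt s)$. Put $f=\frac12+\beta$ at points with more than $s$ ones, and $f=\frac12-\beta$ at points with fewer.

At a test point with a plus sign, $f$ is constant on the window that fixes its ones. With a minus sign, $f$ is constant on the window that fixes its zeros. Thus $(R_s^*)^2\le2^s/n$ at every test point, and (4) gives the claim.

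(c) Let $N=D/2$. For each $s$-subset $S$ of $[N]$, let $x^S$ be the point with zeros exactly on $S\cup(N+S)$. These are the test points, so $M=\binom Ns$, and we give each mass $\theta=1/(3M)$. Give mass $1/3$ to each of $z^-=(0^N,1^N)$ and $z^+=(1^N,0^N)$, and put $f(z^\pm)=\frac12\pm\beta$. Let $f^-$ and $f^+$ be the extensions that equal $\frac12-\beta$ and $\frac12+\beta$, respectively, off the support. They give the same sample law.

The window at $x^S$ on the coordinates $S$ meets the support exactly in $\{x^S,z^-\}$. If $x^S$ has a minus sign, $f^-$ is constant on this window, so $R_s^*(x^S)^2\le3/n$ for $f^-$. If it has a plus sign, the coordinates $N+S$ give the same bound for $f^+$.

By (4), for some choice of signs, the values of $L_s(\tilde f)$ under $f^-$ and $f^+$ sum to at least $M/288$. One of them is at least $M/576$. $\square$

**Proof of Proposition 1.** Arrange the coordinates in a $k\times k$ array. For an integer $N$ chosen below, let
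$$u_{ij}=\mathrm{dist}(Nx_{ij},\mathbb Z),\qquad f(x)=\frac1N\max_i\min_ju_{ij}.$$

(i) Given $x$, let $S$ consist of a maximizing row and one minimizing entry from each other row, so $|S|=2k-1$. The full row gives $f(x')\ge f(x)-\rho_S(x,x')$. The minimizing entries give $f(x')\le f(x)+\rho_S(x,x')$. Also $\mu(B_S(x,h))\ge h^{2k-1}$.

Take $h=n^{-1/(2k+1)}$, $\kappa=1$, $b=0$ and $\delta=1/n$. Then $\sup_xR(x)^2=\tilde O(n^{-2/(2k+1)})$ uniformly in $N$, and Theorem 1 applies.

(ii) The $u_{ij}$ are independent and uniform on $[0,\frac12]$. Let $\psi=\prod_{i,j}\mathrm{sign}(u_{ij}-\frac14)$, which has $L^2(\mu)$ norm 1. We have
$$Nf=\int_0^{1/2}\Big[1-\prod_i\Big(1-\prod_j\mathbf 1\{u_{ij}>t\}\Big)\Big]dt.$$
In the expansion of the integrand, every term that omits a coordinate is orthogonal to $\psi$. The one remaining term gives
$$|\langle f,\psi\rangle|=\frac{\gamma_k}{N},\qquad\gamma_k=\int_0^{1/2}\big(2\min(t,\tfrac12-t)\big)^{k^2}dt>0.$$

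Each factor of $\psi$ has period $1/N$ and mean zero, so $|\int_Q\psi|\le N^{-k^2}$ for every rectangle $Q$. Hence an $n$-histogram $g$ with values in $[0,1/N]$ satisfies $|\langle g,\psi\rangle|\le nN^{-k^2-1}$. So does any average of such histograms.

Choose $N=\lceil(2n/\gamma_k)^{1/k^2}\rceil$. Then $\|g-f\|_{L^2(\mu)}\ge\gamma_k/(2N)$, which is the stated bound. An $n$-histogram with other values can first be clipped to $[0,1/N]$ without increasing its error. $\square$
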